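\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Open Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Spl}{Spl}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Sparse and disjoint maximal antichains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distributional Twenty Questions game, the optimal first questions for a dyadic distribution of full support form a maximal antichain of sets. Filmus and Mehalel determined, up to sub-exponential factors, how sparse these antichains can be. We study the same problem for arbitrary maximal antichains.

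We construct $2^{\lfloor n/2\rfloor}+1$ pairwise disjoint maximal antichains of subsets of an $n$-element set, which is optimal up to a factor of~$3$. It follows that the minimum LYM weight of a maximal antichain is $2^{-n/2}$ up to a polynomial factor, closing an exponential gap left by Horn, Paprzycki and Walsh. We also show that a maximal antichain can occupy only an $O(2^{-n/2})$ fraction of every level, which is optimal up to a constant factor.

Finally, we consider fibers (sets meeting all maximal antichains) in other lattices. Every fiber of a finite distributive lattice $D$ has more than $\sqrt{2|D|}-1/2$ elements, and this is tight up to a factor of $\sqrt2$ for infinitely many $D$. For even $n$, the smallest fiber of the lattice of subspaces of $\F_q^n$ has size $\Theta(q^{\lfloor n^2/16\rfloor})$.
\end{abstract}

\section{Introduction}

In the distributional Twenty Questions game, a secret element of $X_n=\{x_1,\dots,x_n\}$ is drawn from a known distribution $\mu$, and has to be found using as few Yes/No questions as possible on average. Dagan, Filmus, Gabizon and Moran~\cite{DFGM} studied the size $q(n)$ of the smallest fixed set of questions which supports an optimal strategy for every $\mu$.

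They showed that this is a problem about antichains. If $\mu$ is a non-constant dyadic distribution of full support, then $\Spl(\mu)=\{A:\mu(A)=1/2\}$ is a maximal antichain in $2^{X_n}$, and a set of questions is optimal exactly when it meets all of these antichains. Call the largest fraction of a level of $2^{X_n}$ occupied by a family its \emph{maximum relative density}. Up to a polynomial factor, $1/q(n)$ is the least maximum relative density of an antichain of the form $\Spl(\mu)$. Filmus and Mehalel~\cite{FM} found a formula for the exponential rate of this quantity. The value of $q(n)$ always lies between $1.236^{n-o(n)}$ and $1.25^{n+o(n)}$.

The antichains $\Spl(\mu)$ are very special, and it is natural to remove the distribution from the problem:

\begin{mdframed}
How sparse can a maximal antichain be?
\end{mdframed}

There is a classical obstruction. A \emph{fiber} of a poset is a set which meets every maximal antichain. The \emph{cone} of an element, consisting of all elements comparable with it, is always a fiber. In $2^{X_n}$, the cone of a set of size $\lfloor n/2\rfloor$ has size
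\[
 c(n)=2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}-1,
\]
and so there cannot be more than $c(n)$ pairwise disjoint maximal antichains. Our first main result shows that this obstruction is essentially the only one.

\begin{theorem}\label{thm:packing}
Let $p(n)$ be the maximum number of pairwise disjoint maximal antichains in $2^{X_n}$. For all $n\ge2$,
\[
 2^{\lfloor n/2\rfloor}+1\le p(n)\le c(n).
\]
Furthermore, if $n\ge4$ then there are $2^{\lfloor n/2\rfloor-1}+1$ pairwise disjoint maximal antichains, each of them closed under complementation.
\end{theorem}

The two bounds on $p(n)$ differ by a factor smaller than $2$ for even $n$, and smaller than $3$ for odd $n$. The construction is explicit.

Our second main result measures sparsity in two ways: by the maximum relative density, and by the \emph{LYM weight} $\sum_{A\in\cA}\binom{n}{|A|}^{-1}$. The LYM inequality states that the latter is at most $1$ for every antichain $\cA$.

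\begin{theorem}\label{thm:density}
Let $\rho^*(n)$ be the least maximum relative density of a maximal antichain in $2^{X_n}$, and let $\lambda^*(n)$ be the least LYM weight of one. For all $n\ge2$,
\[
 \tfrac13\cdot2^{-n/2}\le\rho^*(n)\le40\cdot2^{-n/2}
\]
and
\[
 \Omega(\sqrt n)\cdot2^{-n/2}\le\lambda^*(n)\le\frac{n+1}{2^{\lfloor n/2\rfloor}+1}.
\]
\end{theorem}

The problem of estimating $\lambda^*(n)$ was raised by Horn, Paprzycki and Walsh~\cite{HPW}. The lower bound on $\lambda^*(n)$ is theirs, and the lower bound on $\rho^*(n)$ follows from the same argument. Their upper bound is $0.8^{n+o(n)}$, the rate also attained by dyadic distributions. They showed that the rate $2^{-n/2}\approx0.7071^n$ is attained if one drops the antichain condition and only asks that every set be comparable with a member of the family, and they considered it plausible that antichains must be considerably heavier. Theorem~\ref{thm:density} shows that the antichain condition costs at most a factor of $O(\sqrt n)$.

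\paragraph{Sparse antichains and fibers}
Lonc and Rival~\cite{LR} conjectured that cones are the smallest fibers of $2^{X_n}$. Duffus, Sands and Winkler~\cite{DSW} proved that fibers have size $\Omega(1.25^n)$, and \L{}uczak raised this to $\Omega(2^{n/3})$, see~\cite{DS}. Recently Andoni, Dallant, Kozma and Yu~\cite{ADKY} approached the problem by counting maximal chains, and remarked that the conjecture would require different ideas.

A fiber contains an element from each of the antichains in Theorem~\ref{thm:packing}, so the theorem implies the conjecture up to a constant factor. A lower bound on fibers would not by itself give either of our two theorems. For Twenty Questions, one passes from hitting sets to densities by a union bound over at most $n^n$ dyadic distributions, whereas the number of maximal antichains is doubly exponential.

The second part of Theorem~\ref{thm:packing} also says something about the game. Each $\Spl(\mu)$ is a maximal antichain closed under complementation. A construction of an optimal set of questions which relies only on these two properties must use $\Omega(2^{n/2})$ questions.

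\paragraph{Maximal antichains from linear codes}
The sparse antichains in~\cite{DSW,DFGM,FM}, as well as the one giving the bound $0.8^{n+o(n)}$ in~\cite{HPW}, come from threshold functions. Ours come from linear algebra.

Fix a binary linear code $C$ and a coordinate $e$. For every set $A$ of other coordinates, exactly one of two things happens: some word of $C$ through $e$ has the rest of its support inside $A$, or some word of $C^\perp$ through $e$ has the rest of its support outside $A$. This alternative produces a maximal antichain whose members are described by words of $C$ and of $C^\perp$. If $C$ has dimension $n/2$, then both codes have density $2^{-n/2}$. Letting $C$ range over a spread gives disjoint antichains.

The up-sets which arise in this way are well known: they are the matroid ports of Lehman~\cite{Lehman}, the functions computed by the monotone span programs of Karchmer and Wigderson~\cite{KW} with one row per variable, and the access structures of Massey~\cite{Massey}. The alternative is a special case of Minty's painting lemma~\cite{Minty}. Our contribution is to use these objects to build sparse and disjoint maximal antichains.

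\paragraph{Other lattices}
Duffus and Sands~\cite{DS} studied fibers of arbitrary finite distributive lattices, and proved a lower bound in terms of the size of the lattice. We determine the right order of magnitude for such a bound.

\begin{theorem}\label{thm:distributive}
If $F$ is a fiber of a finite distributive lattice $D$, then
\[
 \binom{|F|+1}{2}\ge|D|,\qquad\text{and so}\qquad|F|>\sqrt{2|D|}-\tfrac12 .
\]
If $D$ is the product of two distributive lattices of the same size, then it has a fiber of size $2\sqrt{|D|}-1$.
\end{theorem}

To our knowledge, the bounds in the literature have an exponent smaller than $1/2$ even when $D$ is Boolean. The proof of Theorem~\ref{thm:distributive} uses a different method, which adapts the antichain to the set $F$, and relies on the many Boolean quotients of a distributive lattice. Subspace lattices have no such quotients, but there the linear algebra method applies.

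\begin{theorem}\label{thm:subspace}
Let $q$ be a prime power, and let $n\ge4$ be even. The smallest fiber of the lattice of subspaces of $\F_q^n$ has size between $q^{\lfloor n^2/16\rfloor}$ and $32\,q^{\lfloor n^2/16\rfloor}$.
\end{theorem}

We do not determine the optimal constants in these theorems, and our bounds on $\lambda^*(n)$ differ by a factor of order $\sqrt n$.

\paragraph{Paper organization}
Section~\ref{sec:prelim} contains definitions and the bounds which follow from cones. We prove Theorem~\ref{thm:packing} in Section~\ref{sec:packing}, and Theorem~\ref{thm:density} in Section~\ref{sec:density}. Distributive lattices are treated in Section~\ref{sec:distributive}, and subspace lattices in Section~\ref{sec:subspace}. Some remaining problems are listed in Section~\ref{sec:open}.

\section{Preliminaries}\label{sec:prelim}

All posets are finite. For a subset $U$ of a poset, $\min U$ and $\max U$ are its sets of minimal and maximal elements. An antichain is maximal if and only if every element of the poset is comparable with one of its members.

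\subsection{Up-sets and their boundaries}

A subset $U$ of a poset $L$ is an \emph{up-set} if $A\in U$ and $A\le B$ imply $B\in U$. \emph{Down-sets} are defined dually. We allow $U=\emptyset$ and $U=L$. The \emph{boundary} of an up-set $U$ is
\[
 \partial U=\min U\cup\max(L\setminus U).
\]
All of our maximal antichains are obtained from the following standard observation. See~\cite{BET} for more on the relation between boundaries and maximal antichains.

\begin{lemma}\label{lem:boundary}
Let $U$ be an up-set of a non-empty poset $L$. Let $\cA(U)\subseteq\partial U$ consist of $\min U$, together with those elements of $\max(L\setminus U)$ which lie below no element of $\min U$. Then $\cA(U)$ is a maximal antichain. In particular, every fiber meets $\partial U$.
\end{lemma}

\begin{proof}
Each of the two parts of $\cA(U)$ is an antichain. An element of the second part is not below an element of the first by definition, and is not above one since $U$ is an up-set. Thus $\cA(U)$ is an antichain.

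Every element of $U$ lies above an element of $\min U$. Every element of $L\setminus U$ lies below some $B\in\max(L\setminus U)$, and $B$ either belongs to $\cA(U)$ or lies below an element of $\min U$. Thus $\cA(U)$ is maximal.
\end{proof}

\subsection{Relative densities}

\begin{definition}
Let $\cA\subseteq2^{X_n}$. For $0\le i\le n$, let $\rho_i(\cA)$ be the fraction of the $i$-element subsets of $X_n$ which belong to $\cA$. The \emph{maximum relative density} and the \emph{LYM weight} of $\cA$ are
\[
 \rho(\cA)=\max_{0\le i\le n}\rho_i(\cA),\qquad\lambda(\cA)=\sum_{i=0}^n\rho_i(\cA).
\]
\end{definition}

Unlike in~\cite{DFGM,FM}, we include the levels $0$ and $n$, so that the maximal antichains $\{\emptyset\}$ and $\{X_n\}$ have maximum relative density $1$.

\subsection{Cones}

The next lemma is the averaging argument of~\cite[Theorem 3.2 and Lemma 4.1]{HPW}. We include the proof for completeness.

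\begin{lemma}\label{lem:cone}
Every maximal antichain $\cA$ in $2^{X_n}$ satisfies
\[
 \rho(\cA)\ge\frac1{c(n)}\ge\tfrac13\cdot2^{-n/2},\qquad\lambda(\cA)\ge\Omega(\sqrt n)\cdot2^{-n/2}.
\]
\end{lemma}

\begin{proof}
Let $S$ be a uniformly random set of size $s=\lfloor n/2\rfloor$. Its cone contains $w_i$ sets of size $i$, where $w_i=\binom si$ for $i\le s$ and $w_i=\binom{n-s}{i-s}$ for $i>s$. By symmetry, a fixed set of size $i$ lies in the cone with probability $w_i/\binom ni$. The cone always meets $\cA$, and so
\[
 \sum_{i=0}^nw_i\,\rho_i(\cA)\ge1.
\]
The lemma follows since $\sum_iw_i=c(n)$ and $\max_iw_i=O(2^{n/2}/\sqrt n)$.
\end{proof}

\section{Packing maximal antichains}\label{sec:packing}

In this section we prove Theorem~\ref{thm:packing}. Fix $n\ge2$, and let
\[
 m=\lfloor n/2\rfloor,\qquad E=\{x_1,\dots,x_{2m}\},\qquad e=x_{2m}.
\]
We identify subsets of $E$ with vectors in $\F_2^{2m}$. Addition is then symmetric difference, and the standard inner product is $\langle u,v\rangle=|u\cap v|\bmod2$. A \emph{code} is a subspace of $\F_2^{2m}$.

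\subsection{The maximal antichain of a code}

For a code $C$, define
\[
 \cG(C)=\{u\setminus\{e\}:u\in C,\ e\in u\}.
\]
This family may be empty.

\begin{lemma}\label{lem:alternative}
For every code $C$ and every $A\subseteq X_n$, exactly one of the following holds:
\begin{enumerate}
\item Some member of $\cG(C)$ is contained in $A$.
\item Some member of $\cG(C^\perp)$ is disjoint from $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
If both hold, then the corresponding words $u\in C$ and $v\in C^\perp$ satisfy $u\cap v=\{e\}$, contradicting $\langle u,v\rangle=0$.

Suppose now that the first statement fails. Let $W$ be the code consisting of all subsets of $(A\cap E)\cup\{e\}$. Then $W^\perp$ consists of all subsets of $E$ disjoint from $A\cup\{e\}$. By assumption, no word of $C\cap W$ contains $e$. Hence
\[
 \{e\}\in(C\cap W)^\perp=C^\perp+W^\perp.
\]
Write $\{e\}=v+w$, where $v\in C^\perp$ and $w\in W^\perp$. Since $e\notin w$, we have $v=w\cup\{e\}$. Thus $w$ belongs to $\cG(C^\perp)$, and it is disjoint from $A$.
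\end{proof}

\begin{lemma}\label{lem:code}
For every code $C$, the family
\[
 \cA_C=\min\cG(C)\ \cup\ \{X_n\setminus B:B\in\min\cG(C^\perp)\}
\]
is a maximal antichain in $2^{X_n}$. The sets in the first part omit $e$, and the sets in the second part contain $e$.
\end{lemma}

\begin{proof}
The second claim holds because no member of $\cG(C)$ or $\cG(C^\perp)$ contains $e$.

Let $U$ be the up-set of all sets containing a member of $\cG(C)$. The first part of $\cA_C$ is $\min U$. By Lemma~\ref{lem:alternative}, a set lies outside $U$ if and only if it is contained in $X_n\setminus B$ for some $B\in\cG(C^\perp)$. Therefore the second part is $\max(2^{X_n}\setminus U)$. By the second claim, no set in the second part is contained in a set in the first. Thus $\cA_C=\cA(U)$, and Lemma~\ref{lem:boundary} applies.
\end{proof}

\subsection{Proving Theorem~\ref{thm:packing}}

The upper bound $p(n)\le c(n)$ holds since every maximal antichain meets a fixed cone of size $c(n)$. The rest of the theorem is the content of the following two lemmas.

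\begin{lemma}\label{lem:spread}
There are $2^m+1$ codes $C$ whose antichains $\cA_C$ are pairwise disjoint.
\end{lemma}

\begin{proof}
Let $K$ be the field with $2^m$ elements, and fix an $\F_2$-linear identification of $\F_2^{2m}$ with $K^2$. Our codes are the $2^m+1$ lines through the origin in $K^2$. Any two distinct lines $C,C'$ satisfy $C\cap C'=\{0\}$ and $C+C'=K^2$. Consequently,
\[
 C^\perp\cap C'^\perp=(C+C')^\perp=\{0\}.
\]

Suppose that $A\in\cA_C\cap\cA_{C'}$. If $e\notin A$, then by Lemma~\ref{lem:code}, $A\cup\{e\}$ is a non-zero word of $C\cap C'$. If $e\in A$, then $(X_n\setminus A)\cup\{e\}$ is a non-zero word of $C^\perp\cap C'^\perp$. Both are impossible.
\end{proof}

\begin{lemma}\label{lem:selfdual}
If $m\ge2$, then there are $2^{m-1}+1$ codes $C$ whose antichains $\cA_C$ are pairwise disjoint and closed under complementation.
\end{lemma}

\begin{proof}
Let $V$ be the code consisting of the subsets of $E$ of even size. Since $|E|$ is even, $V^\perp=\{\emptyset,E\}$ is contained in $V$. The inner product therefore induces a non-degenerate alternating form on $V/V^\perp$, a space of dimension $2m-2$.

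Let $K$ be the field with $2^{m-1}$ elements, with trace $\Tr\colon K\to\F_2$. The form
\[
 \bigl((a,b),(a',b')\bigr)\mapsto\Tr(ab'+a'b)
\]
on $K^2$ is also non-degenerate and alternating. Any two such forms of the same dimension are isometric, so we may identify $V/V^\perp$ with $K^2$.

The form vanishes on each of the $2^{m-1}+1$ lines through the origin in $K^2$. Our codes are the preimages of these lines in $V$. Each such code $C$ has dimension $m$ and satisfies $C\subseteq C^\perp$, so $C=C^\perp$. Hence $\cA_C$ is closed under complementation.

Two distinct such codes $C,C'$ intersect in $\{\emptyset,E\}$. If $\cA_C$ and $\cA_{C'}$ have a common member, then after complementing it if necessary, it omits $e$, and so it equals $E\setminus\{e\}$. However, this set is not minimal in $\cG(C)$. Indeed, since $m\ge2$, there is a word $u\in C\setminus\{\emptyset,E\}$, and one of the words $u,u+E$ is a proper subset of $E$ containing $e$.
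\end{proof}

\section{Estimating $\lambda^*(n)$ and $\rho^*(n)$}\label{sec:density}

The lower bounds in Theorem~\ref{thm:density} are given by Lemma~\ref{lem:cone}. In this section we prove the upper bounds.

\subsection{Upper bounding $\lambda^*(n)$}

Disjoint antichains give a light antichain for every notion of weight.

\begin{corollary}\label{cor:weights}
For $n\ge2$ and any assignment of non-negative weights to the subsets of $X_n$, some maximal antichain carries at most a $1/(2^{\lfloor n/2\rfloor}+1)$ fraction of the total weight. In particular,
\[
 \lambda^*(n)\le\frac{n+1}{2^{\lfloor n/2\rfloor}+1}.
\]
\end{corollary}

\begin{proof}
Take the lightest of the antichains in Lemma~\ref{lem:spread}. For the second statement, give a set $A$ the weight $\binom{n}{|A|}^{-1}$. The total weight is $n+1$.
\end{proof}

\subsection{Upper bounding $\rho^*(n)$}

Corollary~\ref{cor:weights} already gives $\rho^*(n)=O(n2^{-n/2})$. To remove the factor $n$ we need to control all levels at once, and for this we use a random code.

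\begin{lemma}\label{lem:random}
For every $n\ge2$, there is an up-set $U\subseteq2^{X_n}$ such that $\rho(\partial U)\le40\cdot2^{-n/2}$.
\end{lemma}

Together with Lemma~\ref{lem:boundary}, this completes the proof of Theorem~\ref{thm:density}.

\begin{proof}
Let $r=\lceil n/2\rceil$, choose $v_0,v_1,\dots,v_n\in\F_2^r$ independently and uniformly, and let
\[
 U=\bigl\{A\subseteq X_n:v_0\in\Span\{v_j:x_j\in A\}\bigr\}.
\]

\paragraph{Describing the boundary.}
If $A\in U$, then $v_0$ is the sum of the vectors indexed by some subset of $A$, and this subset also lies in $U$. Hence every $A\in\min U$ satisfies $\sum_{x_j\in A}v_j=v_0$. Let $R_i$ be the number of $i$-element sets satisfying this equation.

For a linear functional $\phi$ on $\F_2^r$, let $B_\phi=\{x_j:\phi(v_j)=0\}$. If $B\notin U$, then there is a functional $\phi$ with $\phi(v_0)=1$ and $B\subseteq B_\phi$, and for this functional $B_\phi\notin U$. Hence every maximal set outside $U$ equals $B_\phi$ for some $\phi$ with $\phi(v_0)=1$. Let $R'_i$ be the number of functionals with $\phi(v_0)=1$ and $|B_\phi|=i$.

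Thus $\partial U$ contains at most $R_i+R'_i$ sets of size $i$.

\paragraph{A single level.}
Let $t_i=\binom ni2^{-n/2}$. Over $\F_2$, distinct non-zero vectors are linearly independent. It follows that the vectors $v_0+\sum_{x_j\in A}v_j$, for $A\subseteq X_n$, are uniform in $\F_2^r$ and pairwise independent. For the same reason, the vectors $(\phi(v_0),\dots,\phi(v_n))$, for $\phi\ne0$, are uniform in $\F_2^{n+1}$ and pairwise independent. Therefore $R_i$ and $R'_i$ are sums of pairwise independent indicators, and
\[
 \mathbb E[R_i]=\binom ni2^{-r}\le t_i,\qquad\mathbb E[R'_i]=(2^r-1)\binom ni2^{-n-1}\le t_i.
\]
In particular, both variances are at most $t_i$.

Let $Z$ be either $R_i$ or $R'_i$. If $Z>20t_i$, then $Z\ge1$ and $Z-\mathbb E[Z]>19t_i$. The inequalities of Markov and Chebyshev give
\[
 \Pr[Z>20t_i]\le\epsilon_i:=\min\left(t_i,\frac1{19^2t_i}\right).
\]

\paragraph{Summing over the levels.}
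For $1\le i\le n/3$ we have $t_i/t_{i-1}=(n-i+1)/i\ge2$. Hence in the range $0\le i\le n/3$, the $\epsilon_i$ with $t_i\le1/19$ sum to at most $2/19$, and so do the $\epsilon_i$ with $t_i>1/19$. The range $2n/3\le i\le n$ is symmetric.

For $n/3<i<2n/3$ we use the standard bound $\binom ni\ge2^{h(i/n)n}/(n+1)$, where $h$ is the binary entropy function. Since $h(1/3)>0.9$, it gives $t_i\ge2^{0.4n}/(n+1)$. These levels thus contribute at most $(n+1)^22^{-0.4n}/19^2\le10/19^2$. In total,
\[
 2\sum_{i=0}^n\epsilon_i\le2\left(\frac8{19}+\frac{10}{19^2}\right)<1.
\]
With positive probability, then, $R_i+R'_i\le40t_i$ for all $i$, as required.
\end{proof}

\section{Distributive lattices}\label{sec:distributive}

In this section we prove Theorem~\ref{thm:distributive}. By Birkhoff's representation theorem~\cite{Birkhoff}, every finite distributive lattice is isomorphic to the lattice of down-sets of a finite poset, ordered by inclusion. So let $D$ be the lattice of down-sets of a poset $P$. The map $A\mapsto\max A$ is a bijection from $D$ to the antichains of $P$, including the empty one. In particular, $P$ has exactly $|D|$ antichains.

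We will associate with every antichain of $P$ a different pair of comparable elements of the fiber.

\subsection{Boundaries with prescribed colors}

\begin{lemma}\label{lem:coloring}
Suppose that every element of a poset $L$ is colored red or blue. There is an up-set $V\subseteq L$ such that all elements of $\min V$ are red and all elements of $\max(L\setminus V)$ are blue.
\end{lemma}

\begin{proof}
Choose an up-set $V$ which maximizes the number of its red elements minus the number of its blue elements. Removing an element of $\min V$ leaves an up-set, so no such element is blue. Adding an element of $\max(L\setminus V)$ also gives an up-set, so no such element is red.
\end{proof}

\subsection{Intervals with both ends in a fiber}

Fix an antichain $Q$ of $P$. For $T\subseteq Q$, define two down-sets of $P$:
\begin{align*}
 \lo_Q(T)&=\{y\in P:y\le t\text{ for some }t\in T\},\\
 \hi_Q(T)&=\{y\in P:y\ge t\text{ for no }t\in Q\setminus T\}.
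\end{align*}
The first is the smallest down-set containing $T$, and the second is the largest down-set disjoint from $Q\setminus T$. Since $Q$ is an antichain,
\begin{equation}\label{eq:trace}
 \lo_Q(T)\cap Q=\hi_Q(T)\cap Q=T,
\end{equation}
and in particular $\lo_Q(T)\subseteq\hi_Q(T)$.

\begin{lemma}\label{lem:interval}
Let $F$ be a fiber of $D$. For every antichain $Q$ of $P$, there is $T\subseteq Q$ such that both $\lo_Q(T)$ and $\hi_Q(T)$ belong to $F$.
\end{lemma}

\begin{proof}
Suppose not. Color $T\subseteq Q$ red if $\lo_Q(T)\notin F$, and blue otherwise. By assumption, $\hi_Q(T)\notin F$ whenever $T$ is blue. Apply Lemma~\ref{lem:coloring} to this coloring of $2^Q$ to obtain an up-set $V\subseteq2^Q$, and let
\[
 U=\{A\in D:A\cap Q\in V\}.
\]
This is an up-set of $D$. We show that $\partial U$ is disjoint from $F$, contradicting Lemma~\ref{lem:boundary}.

Let $A\in\min U$. Choose $T\in\min V$ with $T\subseteq A\cap Q$. Then $\lo_Q(T)\subseteq A$, and $\lo_Q(T)\in U$ by~\eqref{eq:trace}. By minimality, $A=\lo_Q(T)$. Since $T$ is red, $A\notin F$.

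Let $B\in\max(D\setminus U)$. Choose $T\in\max(2^Q\setminus V)$ with $T\supseteq B\cap Q$. Then $B\subseteq\hi_Q(T)$, and $\hi_Q(T)\notin U$ by~\eqref{eq:trace}. By maximality, $B=\hi_Q(T)$. Since $T$ is blue, $B\notin F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distributive}]
For each antichain $Q$ of $P$, choose $T$ as in Lemma~\ref{lem:interval}, and consider the pair $(A,B)=(\lo_Q(T),\hi_Q(T))$. Since $T$ and $Q\setminus T$ are antichains,
\[
 T=\max A,\qquad Q\setminus T=\min(P\setminus B).
\]
Thus the pair determines $Q$. We obtain $|D|$ different pairs $(A,B)$ with $A,B\in F$ and $A\subseteq B$. There are at most $\binom{|F|+1}2$ such pairs, and so
\[
 2|D|\le|F|(|F|+1)<\left(|F|+\tfrac12\right)^2.
\]

For the last statement, let $D=D_1\times D_2$, and consider the element whose first coordinate is the maximum of $D_1$ and whose second coordinate is the minimum of $D_2$. Its cone is a fiber of size $|D_1|+|D_2|-1$, which is $2\sqrt{|D|}-1$ when $|D_1|=|D_2|$.
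\end{proof}

\section{Subspace lattices}\label{sec:subspace}

In this section we prove Theorem~\ref{thm:subspace}. Let $L$ be the lattice of subspaces of $\F_q^n$, where $n=2s$ and $s\ge2$. Let $k=\lfloor s/2\rfloor$, so that
\[
 k(s-k)=\lfloor s^2/4\rfloor=\lfloor n^2/16\rfloor.
\]

\begin{lemma}\label{lem:subspace}
There is a random maximal antichain of $L$ which contains any fixed subspace with probability at most $q^{-k(s-k)}$.
\end{lemma}

\begin{proof}
Let $r=ks$. Choose linear maps $M_1,\dots,M_k\colon\F_q^n\to\F_q^r$ and a vector $v_0\in\F_q^r$, all independently and uniformly. Consider the up-set
\[
 U=\{A\in L:v_0\in M_1A+\dots+M_kA\}.
\]
By Lemma~\ref{lem:boundary}, it suffices to bound the probability that a fixed subspace lies in $\partial U$.

If $A\in\min U$, then $v_0=\sum_jM_ju_j$ for some $u_1,\dots,u_k\in A$. These vectors span $A$ by minimality, so $\dim A\le k$. A fixed subspace $A$ of dimension at most $k$ contains at most $q^{k^2}$ tuples $(u_1,\dots,u_k)$, and each of them satisfies the equation with probability $q^{-r}$. Hence
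\[
 \Pr[A\in\min U]\le q^{k^2-r}=q^{-k(s-k)}.
\]

If $B\in\max(L\setminus U)$, then there is a functional $\phi$ on $\F_q^r$ with $\phi(v_0)=1$ such that every $\phi\circ M_j$ vanishes on $B$. The subspace $\bigcap_j\ker(\phi\circ M_j)$ contains $B$ and lies outside $U$, so it equals $B$. Thus $\dim B\ge n-k$. For a fixed $\phi\ne0$, the functionals $\phi\circ M_j$ are independent and uniform, so they all vanish on a fixed subspace of dimension at least $n-k$ with probability at most $q^{-k(n-k)}$. Hence
\[
 \Pr[B\in\max(L\setminus U)]\le q^{r-k(n-k)}=q^{-k(s-k)}.
\]

Since $k<n-k$, only one of the two cases can apply to any given subspace.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subspace}]
A fiber $F$ always meets the antichain of Lemma~\ref{lem:subspace}. A union bound gives $|F|\,q^{-k(s-k)}\ge1$, which is the lower bound.

For the upper bound, take the cone of a subspace of dimension $s$. Its size is less than twice the number of subspaces of $\F_q^s$. The number of $j$-dimensional subspaces of $\F_q^s$ is at most
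\[
 q^{j(s-j)}\prod_{i\ge1}(1-q^{-i})^{-1}\le4q^{j(s-j)}.
\]
The exponents $j(s-j)$ are integers not exceeding $k(s-k)$, and each value occurs at most twice. Therefore $\sum_jq^{j(s-j)}\le4q^{k(s-k)}$, and the cone has size at most $32q^{k(s-k)}$.
\end{proof}

\section{Open questions}\label{sec:open}

We end with some problems left open by these results.

\begin{question}
What is the order of magnitude of $2^{n/2}\lambda^*(n)$?
\end{question}

\begin{description}
\item[Notes] It lies between $\sqrt n$ and $n$. The weights $w_i$ in Lemma~\ref{lem:cone} are concentrated on the $O(\sqrt n)$ levels around $n/4$ and $3n/4$, whereas our upper bound pays about $2^{-n/2}$ for every level.
\end{description}

\begin{question}
Does $p(n)/2^{n/2}$ converge along even $n$, and if so, to what limit?
\end{question}

\begin{description}
\item[Notes] By Theorem~\ref{thm:packing}, the ratio lies between $1$ and $2$ for even $n$.
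\end{description}

\begin{question}
Does every finite distributive lattice $D$ contain $|D|^{1/2-o(1)}$ pairwise disjoint maximal antichains?
\end{question}

\begin{description}
\item[Notes] Theorem~\ref{thm:packing} gives a positive answer for Boolean lattices, and Theorem~\ref{thm:distributive} shows that fibers are no obstacle in general. However, the antichains used in Section~\ref{sec:distributive} depend on the set being avoided, and we have no control over their overlaps.
\end{description}

\begin{question}
Does every fiber of a finite distributive lattice $D$ have at least $2\sqrt{|D|}-1$ elements?
\end{question}

\begin{description}
\item[Notes] This would be tight for every product of two distributive lattices of the same size. Our proof loses a factor of $\sqrt2$ because it allows all pairs of elements of the fiber to be used, while in the cones of these products only about half of the pairs are.
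\end{description}

\end{document}
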